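\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1in]{geometry}
\usepackage{natbib}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{assumption}{Assumption}[section]
\DeclareMathOperator{\Var}{Var}
\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator{\sgn}{sgn}
\DeclareMathOperator*{\argmin}{arg\,min}
\newcommand{\R}{\mathbb{R}}

\begin{document}

\title{The effective sample size for misclassification correction
in latent Gaussian spatial models}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Schennach and Starck (2025) correct for covariate measurement error by
treating one neighbor at a time as a repeated measurement. We determine how
much can be gained from the whole spatial sample. We study a misclassified
regressor with $k$ categories and an outcome with $q$ categories. Errors are
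conditionally independent, and spatial dependence comes from a latent Gaussian
field with known correlations $r_{ij}$. Let $J=\lceil (k-1)/(q-1)\rceil$, and
let $R_i$ be the multiple correlation of the field at site $i$ with its values
at the other sites. Near a generic model, and for every design, no estimator
converges uniformly faster than $N^{-1/2}$, where $N=\sum_i R_i^{2J}$. An
instrumental variable estimator attains this local minimax rate if the
eigenvalues of the correlation matrix are bounded away from zero and infinity
and negative correlations are small. Estimating equations that are sums over
pairs of sites carry information of order at most $\sum_{i\ne j}r_{ij}^{2J}$.
For these designs, that order is optimal when $q\ge k$, but it can fall short
by a power of the sample size when $q<k$. For a class of probit models with a
continuous regressor, the lower bound holds with every exponent $J$.
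\end{abstract}

\section{Introduction}

Correcting a nonlinear model for measurement error usually calls for an
auxiliary variable \citep{hu08,hs08}. \citet{ss25} point out that spatial data
already contain one, namely the measurement taken at a nearby site. They
identify the model from the distribution of $(Y(s),X(s),X(s+\Delta s))$,
estimate it at each lag $\Delta s$, and average over lags. They also suggest
applying the idea to networks and to abstract spaces of characteristics. In
such spaces a site typically has many neighbors, each only weakly related to
it. Two questions then arise. How much information do these neighbors hold,
and is it enough to use them one at a time?

This paper answers both questions, up to constants, in a misclassification
model driven by a latent Gaussian field with known correlations $r_{ij}$ and
conditionally independent errors. The regressor has $k$ categories and the
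outcome has $q$. Let $R_i^2$ be the share of the variance of the field at site
$i$ that is explained by its values at the other sites, and define
\begin{equation}\label{eqNM}
J=\Big\lceil \frac{k-1}{q-1}\Big\rceil,\qquad
N=\sum_{i=1}^n R_i^{2J},\qquad M=\sum_{i\neq j} r_{ij}^{2J}.
\end{equation}
We show that $N$ is the effective sample size. In a neighborhood of a generic
model, the minimax error for the distribution of the outcome given the true
regressor is at least of order $\min(1,N^{-1/2})$, for every correlation
matrix. We construct an estimator that attains this order whenever the
eigenvalues of that matrix are bounded away from zero and infinity and its
negative entries are small. For these designs,
$N\asymp\sum_i(\sum_{j\ne i}r_{ij}^2)^J$.

Estimating equations built from pairs of sites have information of order at
most $M$, however the lags are weighted. If $q\geq k$, then $M\asymp N$ for
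the designs just described, and pairs are enough. If $q<k$ and each site has
$D$ comparable neighbors, pairs lose a factor of at least order $D^{J-1}$. For
example, take a binary outcome and $n\le d$ random sites in a $d$-dimensional
space of characteristics, with a field that is linear in the characteristics
up to independent noise. Consistent estimation is possible exactly when
$n/d^{1-1/k}\to\infty$, while the information in pairs can diverge only if
$n/d^{(k-1)/2}\to\infty$. We also exhibit probit models with a continuous
regressor for which no finite exponent suffices.

The exponent has a simple origin. Expand the conditional distribution of
$(Y_i,X_i)$ in Hermite polynomials of the field. The other sites reveal the
coefficient of degree $\ell$ with strength $R_i^{\ell}$. Each coefficient of
positive degree places $q-1$ restrictions on the $k-1$ ways in which a latent
class could be contaminated by the others, so degree $J$ must be reached. The
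$J$th power of a neighborhood average reaches it. Most of the terms in that
power involve several neighbors at once, and pairs do not see them.

Our results differ from the identification theory of \citet{kruskal77},
\citet{hu08} and \citet{amr09} in that they quantify the information
available. The dimension count behind $J$ is familiar from the study of
unbalanced tensors \citep{bco14}. The closest statistical result we know is
that of \citet{agn23}, who obtain minimax rates for two-state hidden Markov
chains near independence and find that blocks of three consecutive
observations suffice. They also let the two states become rare or similar,
which we do not. We allow any number of states and general site
configurations, without a Markov property. When $J=1$, our threshold
$n\gg\sqrt d$ is the one known for many weak instruments
\citep{cs05,ms22} and for estimating explained variance \citep{kv18}. Pairwise
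likelihoods are widely used for categorical spatial data \citep{hl98} and are
known to lose efficiency in general \citep{vrf11}. Here we determine for which
$k$ and $q$ the use of pairs can cost a power of the sample size.

Section 2 presents the model and shows that $J$ is the degree needed for local
identification. Section 3 defines the estimator, Section 4 gives the bounds,
Section 5 applies them to two designs, and Section 6 concludes. Proofs are in
Appendix \ref{appproof}.

\section{Setup and Identification}

We write $|\cdot|$ for the Euclidean or Frobenius norm, $\|\cdot\|_p$ for the
$L^p$ norm of a random variable, and $e(x)$ for the $x$th coordinate vector.
Inside an expectation, $\xi$ is standard normal. The Hermite polynomials
$H_0,H_1,\dots$ are normalized so that $E[H_\ell(\xi)^2]=1$.

There are $n$ sites, treated as fixed. At site $i$ we observe an outcome
$Y_i\in\{1,\dots,q\}$ and a measurement $X_i\in\{1,\dots,k\}$ of an unobserved
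regressor $X_i^*\in\{1,\dots,k\}$, where $k,q\geq2$.

\begin{assumption}[Latent field]\label{assfield}
The unobserved vector $G=(G_1,\dots,G_n)$ is $N(0,\Sigma)$, where
$\Sigma=(r_{ij})$ is a known correlation matrix. Given $G$, the triples
$(X_i^*,X_i,Y_i)$ are independent across sites and
\[
P(X_i^*=a,\,X_i=x,\,Y_i=y\mid G)=\pi_a(G_i)\,K_{xa}\,F_{ya}.
\]
Here $\pi(\xi)$ and the columns $K_a$ of $K$ and $F_a$ of $F$ are probability
vectors.
\end{assumption}

The parameter of interest is $\theta=(F,K)$. The link $\pi$ is an unknown
function. With $G_{-i}=(G_j)_{j\ne i}$, the quantity in (\ref{eqNM}) is
$R_i^2=\Var E[G_i\mid G_{-i}]$.

\begin{assumption}[Regularity]\label{assreg}
(i) The entries of $F$ and $K$ are positive, the columns of $F$ are distinct,
$K$ is invertible, and $K_{aa}>K_{xa}$ for $x\neq a$. (ii) The functions
$\pi_1,\dots,\pi_k$ are linearly independent, are bounded away from zero, and
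have two bounded continuous derivatives.
\end{assumption}

Such a model satisfies the identifying assumptions of \citet{ss25}, with mode
centering, for every pair of sites with $r_{ij}>0$. To verify their rank
condition, put
\[
h_\ell=E[\pi(\xi)H_\ell(\xi)]\in\R^k .
\]
The joint probability matrix of $(X_i^*,X_j^*)$ is
$\sum_\ell r_{ij}^\ell h_\ell h_\ell^\top$, which is positive definite because
the $h_\ell$ span $\R^k$. The model is stationary when $G$ is sampled from a
stationary field.

Let $z_a^{(j)}=(h_{1a},\dots,h_{ja})/h_{0a}$ list the first $j$ Hermite
moments of $G_i$ given $X_i^*=a$. We say that vectors $v_b\in\R^j$, $b\neq a$,
are \emph{in general position at $a$} if the $k-1$ tensors
$v_b\otimes(F_b-F_a)$ span a space of dimension $\min\{k-1,j(q-1)\}$. This is
the largest possible dimension, since the entries of $F_b-F_a$ sum to zero.

\begin{assumption}[General position]\label{assgen}
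(i) For every $a$, the vectors $z_b^{(J)}-z_a^{(J)}$ are in general position
at $a$. (ii) For some $a$, both the vectors $z_b^{(J-1)}-z_a^{(J-1)}$ and the
vectors $(1,z_b^{(J-1)})$ are in general position at $a$.
\end{assumption}

Each requirement asks that some minor be nonzero. These minors are rational
functions of $(F,h_0,\dots,h_J)$, and they do not all vanish identically,
because simple tensors span a tensor product. The assumption therefore holds
on an open dense set of models, which is what we mean by generic. Since
\begin{equation}\label{eqcount}
(J-1)(q-1)<k-1\leq J(q-1),
\end{equation}
part (i) forces the vectors $z_b^{(J)}-z_a^{(J)}$ to span $\R^J$, so
$h_0,\dots,h_J$ are linearly independent. For $q=2$, the whole assumption
reduces to this independence. For $q\geq k$, it says that $F$ has rank $k$ and
that the means $E[G_i\mid X_i^*=a]$ are distinct.

We fix a reference model $(\theta^0,\pi^0)$ satisfying Assumptions
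\ref{assreg} and \ref{assgen}. Let $\mathcal U_\varepsilon$ be the set of
models with $|\theta-\theta^0|\le\varepsilon$ and
$\|\pi-\pi^0\|_{C^2}\le\varepsilon$. Constants $c,C>0$ may depend on the
reference model, but never on $n$ or $\Sigma$.

Encode the observation at site $i$ as $O_i=e(Y_i)\otimes e(X_i)$. Let
$W_\theta$ be the $qk\times k$ matrix with columns $F_a\otimes K_a$, and let
$Q_\theta$ be the projection on the orthogonal complement of its column space.
The conditional distribution of $O_i$ given $G_i=\xi$ is
$p(\cdot\mid\xi)=W_\theta\pi(\xi)$, whose Hermite coefficients are
$W_\theta h_\ell$. The next result says that the coefficients of degree below
$J$ do not determine $F$, and that adding degree $J$ determines $\theta$
locally.

\begin{theorem}[Degree needed for identification]\label{thid}
Let the reference model satisfy Assumptions \ref{assreg} and \ref{assgen}.

(i) There is a smooth path of models $(\theta^\delta,\pi^\delta)$ through the
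reference model, with $dF^\delta/d\delta\neq0$ at $\delta=0$, along which
$W_\theta h_\ell$ is constant for every $\ell<J$.

(ii) There are $\varepsilon_1,c>0$ such that
\begin{equation}\label{eqstab}
\sum_{\ell=0}^J|Q_{\theta'}W_\theta\tilde h_\ell|\geq c\,|\theta'-\theta|
\end{equation}
whenever $|\theta-\theta^0|\le\varepsilon_1$,
$|\theta'-\theta^0|\le2\varepsilon_1$ and
$\max_{\ell\le J}|\tilde h_\ell-h^0_\ell|\le\varepsilon_1$. If $q=2$, then
$\theta'$ may range over any compact set of values satisfying Assumption
\ref{assreg}(i), with $c$ depending on that set.
\end{theorem}

\section{Estimator and Implementation}\label{secest}

The estimator rests on the moment condition $E[Q_\theta O_i\mid G,O_{-i}]=0$.
Any function of the measurements at other sites is a valid instrument, and the
task is to choose a fixed number of instruments that retain the available
information. We do so for the following designs.

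\begin{assumption}[Design]\label{assdesign}
The eigenvalues of $\Sigma$ lie in $[\Lambda^{-1},\Lambda]$, and
$r_{ij}\geq-\tau$ for all $i,j$.
\end{assumption}

Here $\Lambda\geq1$ is arbitrary and $\tau\in(0,1)$ is a small constant.
Different sites may have very different numbers of neighbors, and positive
correlations need not be small. Writing $\rho_i^2=\sum_{j\neq i}r_{ij}^2$, the
regression formula for $R_i^2$ gives
$\rho_i^2/\Lambda\le R_i^2\le\Lambda\rho_i^2$. In particular,
$\rho_i^2\le\Lambda$.

As in split-sample instrumental variables \citep{ak95}, we divide the sites
into a set $A$ that supplies the moment conditions and a set $B$ that supplies
the instruments. For $i\in A$, put $t_i^2=\sum_{j\in B}r_{ij}^2$. Choose the
division so that
\begin{equation}\label{eqsplit}
\sum_{i\in A}t_i^{2J}\geq2^{-J-1}\sum_{i=1}^n\rho_i^{2J}.
\end{equation}
This is possible because, by Jensen's inequality, a uniformly random division
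satisfies (\ref{eqsplit}) in expectation. Discard from $A$ the sites with
$t_i=0$. For $i\in A$, let $j(i)\in B$ maximize $|r_{ij}|$, and put
$r_i^*=r_{i\,j(i)}$. We sort the sites of $A$ into three groups:
\[
A_1=\{|r_i^*|\le\tau t_i\},\qquad
A_2=\{\tau t_i<|r_i^*|\le\tau\},\qquad
A_3=\{r_i^*>\tau\max(1,t_i)\}.
\]
A site in $A_1$ has no dominant neighbor. Its instruments are $t_i^J$ times
the monomials of degree $1,\dots,J$ in the coordinates of
\[
V_i=t_i^{-1}\sum_{j\in B}r_{ij}\,e(X_j).
\]
A site in $A_2$ or $A_3$ has a dominant neighbor. Its instruments are the
coordinates of $|r_i^*|^Je(X_{j(i)})$ and of
$\sgn(r_i^*)|r_i^*|^Je(X_{j(i)})$. Each instrument of each group is extended
by zero to a vector in $\R^A$. Let $\mathcal Z$ be the span of these vectors
and of the constant vector, and let $P_{\mathcal Z}$ be the orthogonal
projection on it. Its dimension is at most $\binom{k+J}{J}+4k$.

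Let $\mathbf O$ be the matrix with columns $O_i$, $i\in A$. The estimator is
\begin{equation}\label{eqest}
\hat\theta\in\argmin_{\theta'\in\Theta}\,|Q_{\theta'}\mathbf OP_{\mathcal Z}|,
\qquad\Theta=\{\theta':|\theta'-\theta^0|\le\varepsilon\}.
\end{equation}
It requires no estimate of $\pi$. If $q=2$, the search need not be local, and
$\Theta$ may be any larger compact set of values satisfying Assumption
\ref{assreg}(i).

\section{Convergence Rates}

We begin with the lower bound, which places no restriction on the design.

\begin{theorem}[Lower bound]\label{thlower}
Under Assumptions \ref{assfield}--\ref{assgen}, for every $\varepsilon>0$
there is $c>0$ such that, for every $n$, every correlation matrix $\Sigma$ and
every estimator $\hat F$,
\[
\sup_{\mathcal U_\varepsilon}
P\big(|\hat F-F|\geq c\min(1,N^{-1/2})\big)\geq\tfrac14 .
\]
If $N$ is bounded along a sequence of designs, no estimator is consistent at
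every model in $\mathcal U_\varepsilon$.
\end{theorem}

The bound carries over to any larger model, such as one with unknown $\Sigma$
or with spatially dependent outcome errors. Its main ingredient is Lemma
\ref{leminfo}, which bounds the Fisher information of an arbitrary hidden
field by a sum of single-site terms.

\begin{theorem}[Attainment]\label{thupper}
Under Assumptions \ref{assfield}--\ref{assgen}, let $\varepsilon>0$ be
sufficiently small. For every $\Lambda$ there is $\tau>0$ with the following
property. For every $\gamma>0$ there is $C$ such that, for every $n$ and every
$\Sigma$ satisfying Assumption \ref{assdesign}, the estimator (\ref{eqest})
satisfies
\[
\sup_{\mathcal U_\varepsilon}P\big(N^{1/2}|\hat\theta-\theta|>C\big)\leq\gamma .
\]
\end{theorem}

For these designs the local minimax rate is thus $\min(1,N^{-1/2})$, and
consistent estimation is possible if and only if $N\to\infty$.

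We next consider methods that use one neighbor at a time. A \emph{pair
statistic} is a sum $T=\sum_{i<j}T_{ij}(O_i,O_j)$, where the real functions
$T_{ij}$ are arbitrary and may depend on the design and the reference model.
Scores of pairwise likelihoods have this form. So does the linear
approximation of any smooth function of pair frequencies, whether or not they
are smoothed or averaged over lags. This covers the linear approximation of
the estimator of \citet{ss25}, apart from its simulation noise.

\begin{theorem}[Information in pairs]\label{thpairs}
Under Assumptions \ref{assfield}--\ref{assgen}, the following hold for every
$n$ and $\Sigma$.

(i) Along the path of Theorem \ref{thid}(i), every pair statistic satisfies
\[
\Big(\frac{d}{d\delta}E_\delta T\Big|_{\delta=0}\Big)^2\leq C\,M\,\Var_0T .
\]
In particular, take an entry of $F$ whose derivative along the path is nonzero
at $\delta=0$. If $T$ is locally unbiased for it, in the sense that
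$E_\delta T$ has the same derivative, then $\Var_0T\geq c/M$.

(ii) Suppose the data are replaced by independent draws, one for each $i<j$,
from the distribution of $(O_i,O_j)$. Then Theorem \ref{thlower} holds with
$M$ in place of $N$.
\end{theorem}

Part (i) does not cover arbitrary nonlinear functions of all the pairs, since
these can reconstruct the whole sample. When $J=1$, our instruments are affine
in the vectors $e(X_j)$, so (\ref{eqest}) is a function of a bounded number of
pair statistics. Pairs therefore attain the optimal rate when $q\geq k$. When
$q<k$, Assumption \ref{assdesign} gives
\[
M/N\leq C\max_{i\ne j:\,\rho_i>0}\,(r_{ij}^2/\rho_i^2)^{J-1},
\]
which is small if no site has a dominant neighbor.

For a binary outcome, $J=k-1$ grows with the number of categories. This
suggests that a continuous regressor admits no finite exponent, and we now
confirm this for probit models.

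\begin{assumption}[Continuous regressor]\label{asscont}
The independence structure of Assumption \ref{assfield} holds with the
following components. Given $G_i=\xi$, the regressor has density
$\pi(x^*\mid\xi)$ on $[0,1]$. The measurement has density $K(x\mid x^*)$ on
$[-1,2]$, with mean $x^*$. Both densities are bounded and bounded away from
zero. The outcome is binary, with success probability
$g_\beta(x^*)=\Phi(\beta_1+\beta_2x^*)$, where $\Phi$ is the standard normal
distribution function. At the reference model, $\beta_2\neq0$, and the
functions $h_\ell$ and $g_\beta h_\ell$, $\ell\geq0$, are linearly
independent, where $h_\ell(x^*)=E[\pi(x^*\mid\xi)H_\ell(\xi)]$.
\end{assumption}

For an example, let $K(\cdot\mid x^*)$ be the exponential tilt of the uniform
density that has mean $x^*$, and let
$\pi(x^*\mid\xi)=1+\sum_{\ell\geq1}\epsilon_\ell\chi_\ell(\xi)L_\ell(x^*)$.
Here the $L_\ell$ are the Legendre polynomials on $[0,1]$, each $\chi_\ell$ is
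bounded with $E[\chi_\ell(\xi) H_m(\xi)]=1\{m=\ell\}$ for $m\le\ell$, and the
$\epsilon_\ell>0$ are small enough that the sum converges uniformly and is at
most $1/2$ in absolute value. Then $h_\ell$ is a polynomial of degree exactly
$\ell$, and independence holds because $g_\beta$ is not a rational function.
The injectivity conditions of \citet{ss25} also hold whenever $r_{ij}>0$, by
the uniqueness of Laplace transforms and the density of polynomials.

\begin{theorem}[Probit models]\label{thcont}
Under Assumption \ref{asscont}, for every integer $j\geq1$ and every
$\varepsilon>0$ there is $c>0$ such that, for every $n$, $\Sigma$ and
estimator $\hat\beta_2$,
\[
\sup P\Big(|\hat\beta_2-\beta_2|\geq
c\min\Big\{1,\Big(\sum_iR_i^{2j}\Big)^{-1/2}\Big\}\Big)\geq\tfrac14 .
\]
The supremum is over mean-centered models $(\beta,K,\pi)$ within $\varepsilon$
of the reference model in the supremum norm. If the reference model satisfies
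the injectivity conditions of \citet{ss25}, the supremum may be restricted to
models that do. If $\max_iR_i=O(n^{-b})$ for some $b>0$, no estimator of the
slope is consistent at all these models.
\end{theorem}

\section{Applications}

\paragraph{A weak regional component.}
Let the $n$ sites $s_i$ fill a square of the integer lattice in the plane. Let
$\varrho$ be a continuous, nonnegative, compactly supported correlation
function, and for $i\ne j$ put
\[
r_{ij}=\frac{1}{2D}\,\varrho\Big(\frac{s_i-s_j}{\sqrt D}\Big),
\qquad D\to\infty,\quad D\le n .
\]
The field is the sum of a local component and a weak regional one that extends
over about $D$ sites. The eigenvalues of $\Sigma$ are at least $1/2$ and its
row sums are bounded, so Assumption \ref{assdesign} holds. Since
$\rho_i^2\asymp1/D$,
\[
N\asymp nD^{-J},\qquad M\asymp nD^{1-2J}.
\]
With four categories, a binary outcome and $D=n^{1/4}$, our estimator
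converges at the optimal rate $n^{-1/8}$, while the information in pairs tends
to zero.

\paragraph{A space of characteristics.}
Draw the sites $S_i$ independently and uniformly from the unit sphere of
$\R^d$, with $n\to\infty$ and $n\le d$, and condition on them. Fix
$\lambda\in(0,1)$ and let
$G_i=\sqrt\lambda\,w^\top S_i+\sqrt{1-\lambda}\,\xi_i$, where
$w\sim N(0,I_d)$ and the standard normal $\xi_i$ are independent. Then
$r_{ij}=\lambda S_i^\top S_j$ for $i\ne j$.

The vectors $\sqrt d\,S_i$ are isotropic and uniformly sub-Gaussian. With
probability tending to one, the matrix having them as rows therefore has
operator norm at most $C(\sqrt n+\sqrt d)$ \citep[Theorem 4.6.1]{v18}, and
$\max_{i\ne j}|r_{ij}|\le C\sqrt{(\log d)/d}$. Assumption \ref{assdesign}
follows. Given $S_i$, the variables $d(S_i^\top S_j)^2$, $j\neq i$, are
independent and uniformly sub-exponential with mean one. Bernstein's
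inequality and a union bound give $\rho_i^2\asymp n/d$ for all $i$, again with
probability tending to one. Hence
\[
N\asymp n^{J+1}/d^{J},\qquad M=O_p(n^2/d^{J}).
\]
Consistent estimation is possible exactly when $n/d^{J/(J+1)}\to\infty$. For a
binary outcome this threshold is $d^{1-1/k}$. With four categories it is
$d^{3/4}$, whereas the information in pairs stays bounded until $n$ exceeds
$d^{3/2}$. The error can thus be corrected with $n=o(d)$ sites, even though
the other sites then explain a vanishing share of the variance of every $G_i$.
For the probit models of Theorem \ref{thcont}, consistency is impossible when
$n\le d^{1-b}$, for any fixed $b>0$.

\section{Conclusion}

Near a generic model, and for the designs of Assumption \ref{assdesign}, a
spatial sample is worth $\sum_iR_i^{2J}$ observations for the purpose of
correcting misclassification. Using one neighbor at a time achieves this order
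when the outcome has at least as many categories as the regressor. This
supports the approach of \citet{ss25} for rich outcomes, such as the light
intensity in their application. For coarse outcomes and many weak neighbors,
powers of a neighborhood average can improve on pairs by a power of the sample
size.

Our upper bound assumes known correlations and conditionally independent
outcomes, and for $q>2$ it uses a local search. We do not obtain sharp
constants or a limiting distribution, and for continuous regressors we prove
only a lower bound.

\appendix

\section{Proofs}\label{appproof}

We use three standard facts \citep{j97,blm13}.
\begin{itemize}
\item[(F1)] If $\xi,\zeta$ are jointly normal and standard with correlation
$r$, then $E[H_\ell(\xi)\mid\zeta]=r^\ell H_\ell(\zeta)$. Also
$H_\ell'=\sqrt\ell\,H_{\ell-1}$ and $\|H_\ell(\xi)\|_4\le3^{\ell/2}$.
\item[(F2)] If $G$ is Gaussian with covariance at most $\Lambda I$, then
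$\Var\psi(G)\le\Lambda E|\nabla\psi(G)|^2$. If $\psi$ is $L$-Lipschitz, then
$\|\psi(G)-E\psi(G)\|_p\le C_p\sqrt\Lambda\,L$ for every finite $p$.
\item[(F3)] The variance of a function of independent variables is at most
half the sum of the expected squared changes caused by redrawing one variable
(the Efron--Stein inequality).
\end{itemize}
Lemmas \ref{leminfo} and \ref{lemfirst} are stated and proved after the
theorems. A dot denotes a derivative along a path.

\begin{proof}[Proof of Theorem \ref{thid}]
We omit the superscript of the reference model.

(i) The path moves a signed fraction $\mu_b$ of each class $b$ into class $a$,
where $a$ is given by Assumption \ref{assgen}(ii). Write $z_b=z_b^{(J-1)}$.
For $\mu\in\R^k$ near $e(a)$ with $\mu_a=1$, define
\[
\bar F(\mu)=\frac{\sum_b\mu_bh_{0b}F_b}{\sum_b\mu_bh_{0b}},\qquad
\Psi(\mu)=\sum_{b\ne a}\mu_bh_{0b}\,(z_b-z_a)\otimes(F_b-\bar F(\mu)).
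\]
The map $\Psi$ has $k-1$ free arguments, takes values in a space of dimension
$(J-1)(q-1)$, and vanishes at $e(a)$. Its derivative there is
\[
\dot\mu\mapsto\sum_{b\neq a}\dot\mu_bh_{0b}(z_b-z_a)\otimes(F_b-F_a).
\]
By Assumption \ref{assgen}(ii) and (\ref{eqcount}), this linear map is onto
and has a nonzero kernel. The implicit function theorem gives a smooth curve
$\mu(\delta)$ with $\mu(0)=e(a)$, $\dot\mu(0)\neq0$ and $\Psi(\mu(\delta))=0$.
(When $J=1$ there is no constraint.) Along this curve set
\[
F_a^\delta=\bar F(\mu),\qquad K_a^\delta=K_a,\qquad
\pi_a^\delta=\sum_b\mu_b\pi_b,
\]
and, for $b\neq a$,
\[
F_b^\delta=F_b,\qquad K_b^\delta=\frac{K_b-\mu_bK_a}{1-\mu_b},\qquad
\pi_b^\delta=(1-\mu_b)\pi_b .
\]
For any $\varepsilon>0$, this is a model in $\mathcal U_\varepsilon$ when
$|\delta|$ is small. Substitution gives
\begin{equation}\label{eqpath}
p_\delta(\cdot\mid\xi)=p_0(\cdot\mid\xi)
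-\sum_b\mu_b\pi_b(\xi)\,(F_b-\bar F(\mu))\otimes K_a .
\end{equation}
The Hermite coefficient of degree $\ell$ of the sum is
$\sum_b\mu_bh_{\ell b}(F_b-\bar F(\mu))\otimes K_a$. For $\ell=0$ it vanishes
by the definition of $\bar F$. For $1\le\ell<J$ it then vanishes because
$\Psi(\mu)=0$.

At $\delta=0$ we have
$h_{0a}\dot F_a=\sum_{b\neq a}\dot\mu_bh_{0b}(F_b-F_a)$. If this were zero,
then, since $\dot\mu$ is in the kernel above, we would have
$\sum_{b\neq a}\dot\mu_bh_{0b}(1,z_b)\otimes(F_b-F_a)=0$. These tensors are
linearly independent by Assumption \ref{assgen}(ii) and (\ref{eqcount}), which
contradicts $\dot\mu\neq0$.

(ii) The matrix $W_\theta$ has rank $k$ because $K$ is invertible, so
$Q_\theta$ is smooth in $\theta$. The map
$\theta'\mapsto(Q_{\theta'}W_\theta\tilde h_\ell)_{\ell\le J}$ vanishes at
$\theta'=\theta$, and its derivative is jointly continuous in
$(\theta',\theta,\tilde h)$. By integration along the segment from $\theta$ to
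$\theta'$, it suffices to show that the derivative is injective at the
reference point.

From $Q_\theta W_\theta=0$ we get $\dot QW=-Q\dot W$. If a direction
$(\dot F,\dot K)$ is in the kernel, there are therefore vectors $\dot h_\ell$
with $\dot Wh_\ell+W\dot h_\ell=0$ for $\ell\le J$. Put
$w_a=(h_{0a},\dots,h_{Ja})$, define $\dot w_a$ likewise, and write
$\dot K_b=\sum_ac_{ab}K_a$. Collecting the coefficient of $K_a$ gives
\begin{equation}\label{eqtangent}
\dot w_a\otimes F_a+w_a\otimes\dot F_a+\sum_bc_{ab}\,w_b\otimes F_b=0 .
\end{equation}
Apply $(v_0,\dots,v_J)\mapsto(v_1,\dots,v_J)-v_0z_a^{(J)}$ to the first factor
and $f\mapsto f-(\sum_yf_y)F_a$ to the second. These maps annihilate $w_a$ and
$F_a$, leaving
\[
\sum_{b\neq a}c_{ab}h_{0b}\,(z_b^{(J)}-z_a^{(J)})\otimes(F_b-F_a)=0 .
\]
By Assumption \ref{assgen}(i), $c_{ab}=0$ for $b\ne a$. The columns of
$\dot K$ sum to zero, so $c_{bb}=0$ as well, and $\dot K=0$. Summing
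(\ref{eqtangent}) over $y$ gives $\dot w_a=0$, and hence $\dot F_a=0$.

Finally, let $q=2$. For small $\varepsilon_1$ the vectors
$\tilde h_0,\dots,\tilde h_{k-1}$ form a basis. The left side of
(\ref{eqstab}) then vanishes only if $W_\theta$ and $W_{\theta'}$ have the
same column space. That space is the graph of
$K\diag(F_{2a}/F_{1a})K^{-1}$. As in \citet{hu08}, this matrix determines
$\theta$: its eigenvalues are distinct, and its eigenvectors are normalized by
their sums and labeled by their modes. So the left side is positive when
$|\theta'-\theta^0|\geq2\varepsilon_1$, and compactness extends
(\ref{eqstab}) to those $\theta'$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thlower}]
Restrict the path (\ref{eqpath}) to a small interval
$0\le\delta\le\delta_0$ on which it stays in $\mathcal U_\varepsilon$ and
$|F^\delta-F^0|\geq c\delta$. The probabilities $p_\delta(o\mid\xi)$ are
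bounded away from zero. Each $\dot p_\delta(o\mid\cdot)$ is uniformly bounded
and has no Hermite component of degree below $J$. By (F1),
\[
\big\|E[\dot p_\delta(o\mid G_i)\mid G_{-i}]\big\|_2^2
=\sum_{\ell\geq J}R_i^{2\ell}\,
\big(E[\dot p_\delta(o\mid\xi)H_\ell(\xi)]\big)^2\le CR_i^{2J}.
\]
Lemma \ref{leminfo}, with $\nu$ uniform, shows that the Fisher information of
the sample is at most $CN$ along the path. By the Cauchy--Schwarz inequality,
the probability of any event changes by at most $C\delta\sqrt N$ between $0$
and $\delta$.

Take $\delta=c_1\min(1,N^{-1/2})$, with $c_1\le\delta_0$ so small that this
change is at most $1/2$. The events $|\hat F-F^0|<c\delta/2$ and
$|\hat F-F^\delta|<c\delta/2$ are disjoint, so their probabilities under the
respective models sum to at most $3/2$. One of them is at most $3/4$. If $N$
is bounded, the same argument applies with a $\delta$ that does not depend on
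the design, which proves the last claim.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thupper}]
Since $|\hat\theta-\theta|$ is bounded, it suffices to prove
$|\hat\theta-\theta|=O_p(N^{-1/2})$ along every sequence of admissible designs
and models with $N\to\infty$. Let $\Pi$ be the matrix with columns $\pi(G_i)$,
$i\in A$, and write $\mathbf O=W_\theta\Pi+\mathbf E$. Given $(G,X_B)$, the
space $\mathcal Z$ is fixed, and the columns of $\mathbf E$ are independent
and centered, with expected squared norm at most one. Hence
$E|\mathbf EP_{\mathcal Z}|^2\le E\dim\mathcal Z\le C$.

Because $Q_\theta W_\theta=0$, the definition of $\hat\theta$ gives
$|Q_{\hat\theta}\mathbf OP_{\mathcal Z}|\le|\mathbf EP_{\mathcal Z}|$.
Therefore
\[
|Q_{\hat\theta}W_\theta\Pi v|\le2|\mathbf EP_{\mathcal Z}|\,|v|
\qquad\text{for all }v\in\mathcal Z .
\]
Take the vectors $v_\ell$ of Lemma \ref{lemfirst} and put
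$\tilde h_\ell=\Pi v_\ell$. Then
$|Q_{\hat\theta}W_\theta\tilde h_\ell|=O_p(N^{-1/2})$. Choose
$\varepsilon\le\varepsilon_1$ so small that the lemma applies and
$|h_\ell-h_\ell^0|\le\varepsilon_1/3$ on $\mathcal U_\varepsilon$. Then choose
$\tau$ so small that the lemma applies and $C_1\tau\le\varepsilon_1/3$. With
probability tending to one, (\ref{eqstab}) holds with $\theta'=\hat\theta$,
and the claim follows.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thpairs}]
Let $P_{ij}^\delta(o,o')=E[p_\delta(o\mid G_i)p_\delta(o'\mid G_j)]$. These
probabilities are bounded away from zero. Since $\dot p_\delta$ has no Hermite
component of degree below $J$, (F1) gives
\begin{equation}\label{eqpairder}
|\dot P_{ij}^\delta(o,o')|\le C|r_{ij}|^J .
\end{equation}
The independent draws in (ii) thus have total Fisher information at most $CM$,
and the last paragraph of the proof of Theorem \ref{thlower} applies.

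For (i), let $\nu$ be uniform. Write $T_{ij}$ as the sum of a function of
$O_i$, a function of $O_j$, and a function $\tilde T_{ij}$ with zero
$\nu$-mean in each argument. Let $\|\tilde T_{ij}\|$ be its norm in
$L^2(\nu\otimes\nu)$. The distribution of each $O_i$ is constant along the
path, so (\ref{eqpairder}) gives
\[
\Big|\frac{d}{d\delta}E_\delta T\Big|
\le C\sum_{i<j}|r_{ij}|^J\|\tilde T_{ij}\|
\le C\sqrt M\Big(\sum_{i<j}\|\tilde T_{ij}\|^2\Big)^{1/2}.
\]
Now generate the data at $\delta=0$ as in the proof of Lemma \ref{leminfo}.
Given $\mathcal D$, the $O_i$ with $I_i=1$ are independent draws from $\nu$.
The statistic $T$ equals $\sum_{i<j}I_iI_j\tilde T_{ij}(O_i,O_j)$ plus terms
that each depend on at most one of these draws. The terms of that sum are
conditionally orthogonal to one another and to the remaining terms. Hence
$\Var_0T\geq E\Var(T\mid\mathcal D)\geq\alpha^2\sum_{i<j}\|\tilde T_{ij}\|^2$.
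\end{proof}

\begin{proof}[Proof of Theorem \ref{thcont}]
We construct a path that changes the slope and preserves the Hermite
coefficients of degree below $j$. Let $g_\delta$ be the probit function with
slope $\beta_2+\delta$, and let $\langle\cdot,\cdot\rangle$ be the inner
product of $L^2[0,1]$. A star denotes the dual basis, within its own span, of
a finite independent family.

The functions $(\psi_{\delta,s})_{s\le4}=(1,x^*,g_\delta,x^*g_\delta)$ are
independent for small $\delta$, since $g_\delta$ is not rational. Define
\[
\mathcal S_\delta f=f+\sum_s\langle\psi_{0,s}-\psi_{\delta,s},f\rangle\,
\psi^*_{\delta,s},\qquad
\pi_\delta(\cdot\mid\xi)=\mathcal S_\delta\pi(\cdot\mid\xi).
\]
Then
$\langle\psi_{\delta,s},\mathcal S_\delta f\rangle=\langle\psi_{0,s},f\rangle$
for all $f$ and $s$. In particular, $\pi_\delta$ integrates to one.

Let $(w_{\delta,s})_{s\le2j}$ list the functions $\mathcal S_\delta h_\ell$
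and $g_\delta\mathcal S_\delta h_\ell$, $\ell<j$. They are independent for
small $\delta$. By the preceding identity, each $w_{0,s}-w_{\delta,s}$ is
orthogonal to $1$ and to $x^*$. Regard $K$ as the operator
$f\mapsto\int K(\cdot\mid x^*)f(x^*)\,dx^*$, and define
\[
\mathcal T_\delta f=f+\sum_s\langle w^*_{\delta,s},f\rangle
(w_{0,s}-w_{\delta,s}),\qquad K_\delta=K\mathcal T_\delta .
\]
The kernel of $K_\delta$ is
$K(x\mid x^*)+\sum_s[K(w_{0,s}-w_{\delta,s})](x)\,w^*_{\delta,s}(x^*)$. By the
orthogonality just noted, it integrates to one in $x$ and has mean $x^*$.

All these functions depend smoothly on $\delta$ in the supremum norm. For
small $\delta$, therefore, $\pi_\delta$ and $K_\delta$ are densities that are
bounded away from zero and close to the reference ones. Finally,
$K_\delta w_{\delta,s}=Kw_{0,s}$ for every $s$. This says that the Hermite
coefficients of degree below $j$ of the conditional density of $(Y_i,X_i)$ are
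constant along the path. The proof of Theorem \ref{thlower} now applies, with
$j$ in place of $J$ and $\nu$ uniform on $\{0,1\}\times[-1,2]$.

For small $\delta$, the operators $\mathcal S_\delta$, $\mathcal T_\delta$ and
the adjoint $\mathcal S_\delta^\top$ are invertible on every $L^p[0,1]$. Let
$\mathcal P$ be the operator whose kernel is the joint density of the true
regressors at two sites. Along the path, $K$ becomes $K\mathcal T_\delta$ and
$\mathcal P$ becomes $\mathcal S_\delta\mathcal P\mathcal S_\delta^\top$,
while the marginal density of $X_i^*$ stays bounded above and away from zero.
Injectivity is thus preserved. For the last claim, take $j\geq1/(2b)$, so that
$\sum_iR_i^{2j}$ is bounded.
\end{proof}

The next lemma does not require $G$ to be Gaussian. Its proof borrows the
splitting device used for Markov chains by \citet{n78}.

\begin{lemma}[Information in a hidden field]\label{leminfo}
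Let $G$ have any distribution not depending on $\delta$. Given $G$, let the
$O_i$ be independent with bounded densities $p_\delta(o\mid G_i)$ relative to
a probability measure $\nu$. Suppose that $p_\delta\geq\alpha$ for some
$\alpha\in(0,1)$, and that $p_\delta$ has a bounded derivative
$\dot p_\delta$, continuous in $\delta$. Then the Fisher information of
$O=(O_1,\dots,O_n)$ satisfies
\[
\mathcal I(\delta)\le\frac1\alpha\sum_{i=1}^n\int
\big\|E[\dot p_\delta(o\mid G_i)\mid G_{-i}]\big\|_2^2\,d\nu(o).
\]
\end{lemma}

\begin{proof}
Fix $\delta$ and omit it. Draw independent Bernoulli$(\alpha)$ variables
$I_i$, independently of $G$. If $I_i=1$, draw $O_i$ from $\nu$. Otherwise,
draw it from the density $(p(\cdot\mid G_i)-\alpha)/(1-\alpha)$. The pair
$(G,O)$ then has the required distribution. Put
\[
\Xi=\alpha^{-1}\sum_iI_i\,\dot p(O_i\mid G_i).
\]
For bounded $\psi$,
\[
E[\psi(O)\,\Xi]=\sum_iE\int\psi(o)\,\dot p(o_i\mid G_i)
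\prod_{j\neq i}p(o_j\mid G_j)\,d\nu^{n}(o)
=\frac d{d\delta}E_\delta\psi(O).
\]
The score is therefore $E[\Xi\mid O]$, and
$\mathcal I\le\|E[\Xi\mid I,O]\|_2^2$ by Jensen's inequality.

Let $\mathcal D$ be generated by $I=(I_1,\dots,I_n)$ and by the $O_j$ with
$I_j=0$. Given $\mathcal D$, the $O_i$ with $I_i=1$ are independent draws from
$\nu$ and are independent of $G$. Hence
\[
E[\Xi\mid I,O]=\alpha^{-1}\sum_iI_i\,a_i(O_i),\qquad
a_i(o)=E[\dot p(o\mid G_i)\mid\mathcal D].
\]
Since $\int a_i\,d\nu=0$, the terms are conditionally orthogonal, and
$\mathcal I\le\alpha^{-2}\sum_i\int E[I_ia_i(o)^2]\,d\nu(o)$.

On the event $I_i=1$, which is independent of $G$, the variables generating
$\mathcal D$ are conditionally independent of $G_i$ given $G_{-i}$. On that
event, $a_i(o)$ is thus a conditional expectation of
$E[\dot p(o\mid G_i)\mid G_{-i}]$. Jensen's inequality gives
$E[I_ia_i(o)^2]\le\alpha\|E[\dot p(o\mid G_i)\mid G_{-i}]\|_2^2$.
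\end{proof}

\begin{lemma}[First stage]\label{lemfirst}
Under Assumptions \ref{assfield}--\ref{assgen}, let $\varepsilon$ be
sufficiently small and fix $\Lambda$. There is a constant $C_1$ such that the
following holds for every sufficiently small fixed $\tau$. Along any sequence
of models in $\mathcal U_\varepsilon$ and of designs satisfying Assumption
\ref{assdesign} with $N\to\infty$, there are random
$v_0,\dots,v_J\in\mathcal Z$ with
\[
|v_\ell|=O_p(N^{-1/2}),\qquad|\Pi v_\ell-h_\ell|\le C_1\tau+o_p(1),
\]
where $\Pi$ is the matrix with columns $\pi(G_i)$, $i\in A$.
\end{lemma}

\begin{proof}
The constants $c$, $C$ and those in $O(\cdot)$ may depend on $\Lambda$ but not
on $\tau$. The constants $c_\tau$, $C_\tau$ and the terms $O_p$, $o_p$ may
depend on both.

\emph{Step 1: Coordinates.} The entries of $h_0$ sum to one, and those of
$h_1,\dots,h_J$ sum to zero. Complete these vectors to a basis of $\R^k$ with
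fixed vectors whose entries sum to zero. Let $\eta_0,\dots,\eta_{k-1}$ be the
dual basis, so that $\eta_0=(1,\dots,1)$. Both bases are bounded on
$\mathcal U_\varepsilon$. Put $f_m=\eta_m^\top\pi$ and
$b_m(x)=\eta_m^\top K^{-1}e(x)$. Then $f_0=1$ and
\begin{equation}\label{eqdual}
E[b_m(X_j)\mid G]=f_m(G_j),\qquad
E[f_m(\xi)H_\ell(\xi)]=1\{m=\ell\}\quad(\ell\le J).
\end{equation}
For $m\geq1$, write $\bar m=\min(m,J)$.

By (\ref{eqsplit}), $|A|\geq cN$, and one of the three groups, say $A_*$, has
$\sum_{i\in A_*}t_i^{2J}\geq cN$. By (F2),
\begin{equation}\label{eqmean}
\sum_{i\in A}f_m(G_i)=O_p(|A|^{1/2})\qquad(m\geq1).
\end{equation}
So the constant vector $v_0$ with entries $1/|A|$ has the required properties.

For $i\in A_*$, define weights $\omega_i$ and features $\phi_{i\ell}$ as
follows, where $u_{ij}=r_{ij}/t_i$:
\[
\begin{array}{lll}
A_*=A_1:&\omega_i=t_i,&
\phi_{i\ell}=U_i^\ell,\quad U_i=\sum_{j\in B}u_{ij}b_1(X_j);\\[3pt]
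A_*=A_2\text{ or }A_3:&\omega_i=|r_i^*|,&
\phi_{i\ell}=\sgn(r_i^*)^\ell\,b_\ell(X_{j(i)}).
\end{array}
\]
The index runs over $1\le\ell\le J$, except that it runs over
$1\le\ell\le k-1$ if $A_*=A_3$. The vector $Z_\ell$ with entries
$\omega_i^J\phi_{i\ell}$ on $A_*$, and zero elsewhere, lies in $\mathcal Z$.
For $1\le m\le k-1$, put
\[
\Gamma_{m\ell}=\eta_m^\top\Pi Z_\ell
=\sum_{i\in A_*}\omega_i^Jf_m(G_i)\phi_{i\ell},\qquad
N_m=\sum_{i\in A_*}\omega_i^{J+\bar m}.
\]
Since $\tau t_i\le\omega_i\le t_i\le\sqrt\Lambda$, we have $N_m\geq cN_J$ and
$N_J\geq c_\tau N$.

Write $E[G_i\mid G_B]=\kappa_i\zeta_i$, with $\zeta_i$ standard normal and
$\kappa_i>0$. The eigenvalue bounds give $\kappa_i\asymp t_i$. By (F1),
\[
E[f_m(G_i)\mid G_B,X_B]=\bar f_{im}(\zeta_i),\qquad
\bar f_{im}=\sum_{p\geq\bar m}(\eta_m^\top h_p)\,\kappa_i^pH_p .
\]
Moreover,
\begin{equation}\label{eqL4}
\|\bar f_{im}(\zeta_i)\|_4+\|\bar f_{im}'(\zeta_i)\|_4\le Ct_i^{\bar m}.
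\end{equation}
For $\kappa_i\le1/2$, this follows by summing the series with (F1). For
$\kappa_i>1/2$, it follows from the boundedness of $f_m$ and $f_m'$.

\emph{Step 2: Expectations.} We claim that, if $A_*$ is $A_1$ or $A_2$, then
\begin{equation}\label{eqtri}
E\Gamma_{m\ell}=N_m\big(\Delta_{m\ell}+O(\tau)\big),
\end{equation}
where $|\Delta_{m\ell}|\le C$, $\Delta_{\ell\ell}\geq1$, and
$\Delta_{m\ell}=0$ for $m>\ell$. For $A_2$, (F1) and (\ref{eqdual}) give
$E[f_m(G_i)\phi_{i\ell}]=\omega_i^\ell1\{m=\ell\}+O(\omega_i^{J+1})$. Since
$\omega_i\le\tau$, the claim follows.

For $A_1$, fix $i$ and omit it. We have $\sum_ju_j^2=1$ and
$\max_j|u_j|\le\tau$. Until the end of this case, a random term is called
$O(\tau)$ if each of its finite $L^p$ norms is $O(\tau)$. For any function
$\psi$ with Lipschitz constant at most $C$, (F2) and $\sum_ju_j^4\le\tau^2$
give
\begin{equation}\label{eqlln}
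\sum_ju_j^2\psi(G_j)=E\psi(\xi)+O(\tau).
\end{equation}
Let $\bar U=E[U\mid G]=\sum_ju_jf_1(G_j)$. It is centered, and its moments are
bounded by (F2). Given $G$, the difference $U-\bar U$ is a sum of independent
centered terms bounded by $C|u_j|$. Its conditional variance is a constant
plus $O(\tau)$, by (\ref{eqlln}). Each of its higher conditional cumulants is
$O(\sum_j|u_j|^3)=O(\tau)$. For each fixed $a$, it follows that
\begin{equation}\label{eqmom}
E[(U-\bar U)^a\mid G]=\sigma_a+O(\tau),
\end{equation}
with bounded constants $\sigma_a$ and $\sigma_0=1$. In particular, $U$ has
bounded moments.

Next write $G_j=\tilde G_j+(t/\kappa)u_j\zeta$ for $j\in B$. The vector
$\tilde G$ is independent of $\zeta$, because the covariance of $G_j$ and
$\zeta$ is $tu_j/\kappa$. Let $\tilde U=\sum_ju_jf_1(\tilde G_j)$. Taylor's
formula gives
\[
\Big|\bar U-\tilde U-\frac t\kappa\,\zeta\sum_ju_j^2f_1'(G_j)\Big|
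\le C\zeta^2\sum_j|u_j|^3 .
\]
Integration by parts and (\ref{eqdual}) give
$Ef_1'(\xi)=E[\xi f_1(\xi)]=1$. By (\ref{eqlln}), therefore,
$\bar U=\tilde U+(t/\kappa)\zeta+O(\tau)$, and $\tilde U$ has bounded moments.
Expanding $U^\ell$ around $\bar U$ and using (\ref{eqmom}), we obtain
\[
E[U^\ell\mid\zeta]=\sum_{a=0}^\ell\binom\ell a\sigma_a\,
E\big[(\tilde U+(t/\kappa)\zeta)^{\ell-a}\mid\zeta\big]+O(\tau).
\]
As $\tilde U$ is independent of $\zeta$, the sum is a polynomial in $\zeta$ of
degree $\ell\le J$, with bounded coefficients and leading coefficient
$(t/\kappa)^\ell$. By (\ref{eqdual}), its inner product with
$\bar f_m(\zeta)$ is zero if $m>\ell$, equals $\sqrt{\ell!}\,t^\ell$ if
$m=\ell$, and is $O(t^m)$ if $m<\ell$. The remainder contributes
$O(\tau t^{\bar m})$ by (\ref{eqL4}). Since
$E[f_m(G_i)U^\ell]=E[\bar f_m(\zeta)U^\ell]$, multiplying by $t_i^J$ and
summing over $i$ proves (\ref{eqtri}).

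If $A_*=A_3$, we use a different bound. By Assumption \ref{assreg}(ii), there
is $p_0$ such that $h_0^0,\dots,h_{p_0}^0$ span $\R^k$, and this persists
uniformly on $\mathcal U_\varepsilon$ for small $\varepsilon$. By (F1),
\[
E[f_m(G_i)\phi_{i\ell}]
=\sum_{p\geq1}(r_i^*)^p(\eta_m^\top h_p)(\eta_\ell^\top h_p).
\]
Since $r_i^*>\tau$, this symmetric matrix has eigenvalues at least
$c\tau^{p_0}$. So $E\Gamma$ has eigenvalues at least $c_\tau N_J$. In this
case we also have $N_m\le C_\tau N_J$.

\emph{Step 3: Variances.} We show that, in all three cases,
\begin{equation}\label{eqvar}
\Var\Gamma_{m\ell}\le C_\tau N_m .
\end{equation}
Given $(G_B,X_B)$, the vector $G_A$ is Gaussian with covariance at most
$\Lambda I$. By (F2), the expected conditional variance of $\Gamma_{m\ell}$ is
at most $CE|Z_\ell|^2\le CN_J\le CN_m$. It remains to treat the conditional
mean
\[
\bar\Gamma(G_B,X_B)=\sum_{i\in A_*}\omega_i^J\bar f_{im}(\zeta_i)\phi_{i\ell}.
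\]
Let $D_{jx}\bar\Gamma$ be its change when $X_j$ is replaced by $x$, and let
$\nabla$ be the gradient in $G_B$ with $X_B$ fixed. Then
\begin{equation}\label{eqpoinc}
\Var\bar\Gamma\le C\,E\Big[|\nabla\bar\Gamma|^2
+\sum_{j\in B}\sum_{x=1}^k(D_{jx}\bar\Gamma)^2\Big].
\end{equation}
To see this, apply (F3) given $G_B$, and apply (F2) to
$E[\bar\Gamma\mid G_B]$. The $j$th partial derivative of the latter is
$E[\partial_j\bar\Gamma+\sum_x(K\pi'(G_j))_xD_{jx}\bar\Gamma\mid G_B]$,
because the entries of $K\pi'$ sum to zero.

We have $\nabla\bar\Gamma=\Sigma_{BB}^{-1}\Sigma_{BA_*}y$, where
$y_i=\omega_i^J\kappa_i^{-1}\bar f_{im}'(\zeta_i)\phi_{i\ell}$. Both matrices
have operator norm at most $\Lambda$. By (\ref{eqL4}),
$E|\nabla\bar\Gamma|^2$ is at most
\begin{equation}\label{eqtarget}
C_\tau\sum_{i\in A_*}\omega_i^{2(J+\bar m-1)} .
\end{equation}
For the differences, suppose first that $A_*$ is $A_2$ or $A_3$. Then
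$|D_{jx}\bar\Gamma|\le C\sum_{i:j(i)=j}\omega_i^J|\bar f_{im}(\zeta_i)|$, and
$\sum_{i:j(i)=j}\omega_i^2\le\rho_j^2\le\Lambda$. The Cauchy--Schwarz
inequality and (\ref{eqL4}) bound the second term of (\ref{eqpoinc}) by
(\ref{eqtarget}).

If $A_*=A_1$, put $d_{jx}=b_1(x)-b_1(X_j)$, which is bounded. The binomial
formula gives
\[
D_{jx}\bar\Gamma=\sum_{a=1}^\ell\binom\ell a d_{jx}^a
\sum_{i\in A_1}r_{ij}u_{ij}^{a-1}y_{ia},\qquad
y_{ia}=t_i^{J-1}\bar f_{im}(\zeta_i)U_i^{\ell-a}.
\]
Each matrix $(r_{ij}u_{ij}^{a-1})_{i\in A_1,j\in B}$ has operator norm at most
$\Lambda$. For $a=1$, it is a block of $\Sigma$. For $a\geq2$ and any vector
$y$,
\[
\sum_j\Big(\sum_ir_{ij}u_{ij}^{a-1}y_i\Big)^2
\le\sum_j\rho_j^2\sum_iu_{ij}^2y_i^2\le\Lambda|y|^2 .
\]
By (\ref{eqL4}) and the moment bounds on $U_i$, the second term of
(\ref{eqpoinc}) is again bounded by (\ref{eqtarget}). Finally,
$2(J+\bar m-1)\geq J+\bar m$ and the $\omega_i$ are bounded, so
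(\ref{eqtarget}) is at most $C_\tau N_m$. This proves (\ref{eqvar}).

\emph{Step 4: Inversion.} Subtract from each $Z_\ell$ its average over $A$,
and let $\tilde Z$ be the matrix of the resulting columns. They lie in
$\mathcal Z$, and they satisfy $|\tilde Z|=O_p(N_J^{1/2})$ and
$\eta_0^\top\Pi\tilde Z=0$. Put
$\tilde\Gamma_{m\ell}=\eta_m^\top\Pi\tilde Z_\ell$. The average of $Z_\ell$ is
at most $|Z_\ell|/|A|^{1/2}$ in absolute value. So (\ref{eqmean}) and
(\ref{eqvar}) give
\[
\tilde\Gamma_{m\ell}=\Gamma_{m\ell}+O_p(N_J^{1/2})
=E\Gamma_{m\ell}+o_p(N_m).
\]
Suppose that $A_*$ is $A_1$ or $A_2$, and let $\Gamma_{\circ}$ consist of the
first $J$ rows of $\tilde\Gamma$. By (\ref{eqtri}), it equals
$\diag(N_1,\dots,N_J)$ times a matrix within $O(\tau)+o_p(1)$ of a bounded
triangular matrix whose diagonal entries are at least one. For small $\tau$,
with probability tending to one, $\Gamma_\circ$ is invertible and
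$|\Gamma_\circ^{-1}|\le C/N_J$. Let $v_1,\dots,v_J$ be the columns of
$\tilde Z\Gamma_\circ^{-1}$. Then
$|v_\ell|=O_p(N_J^{-1/2})=O_p(N^{-1/2})$, and
$\eta_m^\top\Pi v_\ell=1\{m=\ell\}$ for $m\le J$. The rows of $\tilde\Gamma$
with $m>J$ are $N_J(O(\tau)+o_p(1))$, so
$\eta_m^\top\Pi v_\ell=O(\tau)+o_p(1)$ for those $m$. Since
$\eta_m^\top h_\ell=1\{m=\ell\}$ for all $m$, we conclude that
$|\Pi v_\ell-h_\ell|\le C_1\tau+o_p(1)$.

If $A_*=A_3$, then $\tilde\Gamma$ is square, and with probability tending to
one $|\tilde\Gamma^{-1}|\le C_\tau/N_J$. The first $J$ columns of
$\tilde Z\tilde\Gamma^{-1}$ have norm $O_p(N^{-1/2})$ and satisfy
$\Pi v_\ell=h_\ell$ exactly.
\end{proof}

\end{document}
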